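# Looking Past the Audit: Sharp Growth Laws for Budgeted Challenge Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that no single block refit lowers a checkpoint's loss by more than $\tau$. How much can $B$ successive refits lower it? For least squares, the quantum union bound gives the answer $(4B-3)\tau$. We answer the question, up to constant factors, for affine blocks under every strictly convex differentiable loss. Either two refits can gain arbitrarily more than one, or the worst-case gain is polynomially bounded in $B$ and its order is given by an explicit modulus of the loss. For $C^2$ losses, the worst-case gain per refit tends to exactly $4\kappa\tau$, where $\kappa$ is the curvature ratio of the loss. For the $p$th-power loss, the gain has order $B^{\max\{2/p',\,p'/2\}}\tau$, where $p'=p/(p-1)$. Label-smoothed cross-entropy and the Charbonnier loss behave very differently. At bounded checkpoints their worst-case gain has order $\tau^{2^{1-B}}$, so $\log_2\log(1/\tau)+O(1)$ refits can expose a constant gap. With hard labels, two refits can do so. A leverage score computed at the checkpoint restores a linear bound for cross-entropy.

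## At a Glance: What One-Step Passage Excludes

| Loss | Worst-case gain of $B$ refits after passage at tolerance $\tau$ |
|---|---|
| Squared (known) | $(4B-3)\tau$ |
| Curvature ratio $\kappa<\infty$ | $(4\kappa-o(1))B\tau$ |
| $p$th power, $p\ge2$ | $\Theta(B^{2-2/p}\tau)$ |
| $p$th power, $1<p\le2$ | $\Theta(B^{p/(2p-2)}\tau)$ |
| Label-smoothed cross-entropy or Charbonnier, bounded checkpoint | $\Theta(\tau^{2^{1-B}})$ |
| Hard-label cross-entropy | almost the whole loss, at $B=2$ |
| Cross-entropy with leverage $\nu<1/(64B\tau)$ | at most $32B\tau$ |

## 1 Introduction

A refit that gains almost nothing can still move a model to a place where the next refit gains a great deal. An audit that restores the checkpoint after every call never observes this effect.

Yeganegi, Eamaz, and Soltanalian (2026) audit a checkpoint $x$ through $I_x(B)$, the largest improvement obtained by a declared challenge path of cost at most $B$. Their challenge power and their finite-budget exclusion certificate are both built from this quantity. With $m$ blocks and unit-cost refits, evaluating $I_x(1)$ takes $m$ calls, whereas $I_x(B)$ ranges over about $m^B$ routes. This suggests the question studied here:

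> *If a checkpoint survives every single refit, for how many successive refits is it guaranteed to survive?*

### 1.1 Extending a passed audit

We work in the setting of their collective coverage theorem, where the prediction is jointly affine in the challenged blocks. Examples are groups of head coordinates and parallel linear adapters. We allow a general convex loss and convex block regularizers. We make no coverage or conditioning assumption on the blocks, so the global gap can be arbitrarily large compared with $\tau$.

### 1.2 The main theorems

| Question | Governing quantity | Result |
|---|---|---|
| Does one step control two? | Bregman asymmetry $C_\ell$ | exactly when $C_\ell<\infty$ (Theorem 2) |
| How fast can the gain then grow? | modulus $\Lambda_\ell$ | order $B\Lambda_\ell(B)$ (Theorem 2, Corollary 3) |
| When is growth linear? | curvature ratio $\kappa$ | limiting slope $4\kappa$ (Theorem 4) |
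| What remains for linear tails? | checkpoint range | sharp order $\tau^{2^{1-B}}$ (Theorem 5) |
| Can cross-entropy be certified? | current leverage $\nu$ | linear bound (Theorem 7) |

Section 3 fixes the problem, and Sections 4–6 give the results. The longer proofs are in the appendices.

## 2 Related Work and Positioning

### 2.1 Products of projections

The closest earlier result comes from quantum information. An unregularized least-squares refit applies an orthogonal projection to the residual. Improving on Sen (2012), Gao (2015) proved that a product of projections removes at most four times the sum of the energies that its factors remove separately. Theorem 2 of Khabbazi Oskouei, Mancini, and Wilde (2019), with $c=1$, sharpens this to $(4B-3)\tau$ in our notation. O'Donnell and Venkateswaran (2021) give a short telescoping proof of both bounds and an example showing that $4B-3$ is optimal. Our Lemma 1 is a convex counterpart of their telescoping argument.

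### 2.2 Block-coordinate methods

Convergence theory shows that block updates make enough progress (Tseng, 2001; Xu and Zikatanov, 2002). Our question has the opposite direction and concerns every update order at once. Appendix C uses a chain of absolute differences as in the fused lasso, whose tendency to block coordinate moves is well known (Friedman et al., 2007).

### 2.3 Bregman geometry

The reciprocal of $C_\ell$ is the symmetry coefficient of Bauschke, Bolte, and Teboulle (2017). Kindermann (2018) and Nilsson and Giselsson (2025) estimate it for power functions. The growth and quasi-triangle estimates of Lemma 8(a,b) are familiar from the theory of the engulfing property (Forzani and Maldonado, 2004), and we include their proofs. The ratio $\kappa$ is a form of Hessian stability (Karimireddy, Stich, and Jaggi, 2018). Section 6 uses the exponential Hessian comparison of Bach (2010).

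### 2.4 What is added

The audit and its budgeted quantities are due to Yeganegi et al., and the unregularized quadratic case is due to the authors in Section 2.1. To our knowledge, the growth law for general losses, the matching constructions, the doubly exponential law and the leverage certificate are new.

## 3 The Audited Problem

### 3.1 Objective, routes, and amplification

Throughout, $\ell:\mathbb R^q\to\mathbb R$ is strictly convex and differentiable. Write
$$D(x,y)=\ell(x)-\ell(y)-\langle\nabla\ell(y),x-y\rangle,$$
$$S(x,y)=D(x,y)+D(y,x)=\langle\nabla\ell(x)-\nabla\ell(y),x-y\rangle .$$
A *problem* is an objective
$$J(u)=\frac1n\sum_{i=1}^n\ell\Big(z_i+\Big[\sum_{r=1}^mA_ru_r\Big]_i\Big)+\sum_{r=1}^m\Omega_r(u_r). \tag{1}$$
The checkpoint is $u=0$, and $z_i\in\mathbb R^q$ is its residual or logit vector on sample $i$. Each $A_r$ is a linear map into $(\mathbb R^q)^n$. Each $\Omega_r$ is convex and finite at $0$, and may take the value $+\infty$. Label-dependent linear terms can be absorbed into the $\Omega_r$.

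An *exact refit* replaces one block by any minimizer of $J$ over that block. A *route* is a sequence of exact refits starting at $0$. Let $I(B)$ be the supremum of the decrease in $J$ over routes of length at most $B$.

The checkpoint *passes at tolerance* $\tau>0$ if $J(u)\ge J(0)-\tau$ for every $u$ supported on one block. When block minima are attained, this says $I(1)\le\tau$.

**Definition (Amplification).** $\operatorname{Amp}_\ell(B)$ is the supremum of $I(B)/\tau$ over all problems (1) and all $\tau$ at which the checkpoint passes.

Our upper bounds also hold for routes of *damped steps*. A damped step changes one block and ends at a minimizer of $J$ on the segment it traverses. Exact refits are damped, as are block gradient steps of size $1/L$ on an $L$-smooth objective. Our lower bounds use only exact refits of scalar blocks, with $\Omega_r=0$.

### 3.2 The route inequality

Write $\operatorname{avg}$ for the average over samples, and set $\Phi(v)=\operatorname{avg}D(z_i+v_i,z_i)$. Along a route $u^0=0,u^1,\dots$, define
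$$v^j=\sum_rA_ru^j_r,\qquad s_j=v^j-v^{j-1},\qquad I_j=J(0)-J(u^j),$$
$$R_j=\Phi(v^j),\qquad \Delta_j=\operatorname{avg}D(z_i+v^{j-1}_i,\;z_i+v^j_i).$$

**Lemma 1 (Route inequality).** *Suppose the checkpoint passes at tolerance $\tau$. For every route of $k$ damped steps and all numbers $\Lambda_j\ge1$,*
$$\sum_{j\le k}\Delta_j\le I_k,\qquad I_k+R_k\le\sum_{j\le k}\Lambda_j\big[\tau+\Phi(s_j/\Lambda_j)\big]. \tag{2}$$

*Proof.* Separating the linear part of the loss gives
$$J(u)-J(0)=\Phi\Big(\sum_rA_ru_r\Big)+\sum_rh_r(u_r),$$
where each $h_r$ is convex and $h_r(0)=0$.

Parametrize step $j$ by $t\in[0,1]$, and let $\varphi(t)$ and $h(t)$ be the two terms on the right. Minimality at $t=1$ and convexity of $h$ give
$$\varphi(1)-\varphi(t)\le h(t)-h(1)\le(1-t)[h(0)-h(1)].$$
Thus $\varphi'(1)\le h(0)-h(1)$, and the step lowers $J$ by at least $\varphi(0)-\varphi(1)+\varphi'(1)=\Delta_j$. Summing proves the first inequality.

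Passage says that $-h_r(w)\le\tau+\Phi(A_rw)$ for all $w$. The left side is concave, and the right side is finite and convex. By separation, there are a linear form $\lambda_r$ and a constant $c_r$ with
$$-h_r(w)\le\lambda_r(w)+c_r\le\tau+\Phi(A_rw)\quad\text{for all }w.$$
Taking $w=0$ shows $c_r\ge0$. If step $j$ adds $\delta_j$ to block $r$, then
$$\lambda_r(\delta_j)+c_r\le\Lambda_j\big[\lambda_r(\delta_j/\Lambda_j)+c_r\big]\le\Lambda_j\big[\tau+\Phi(s_j/\Lambda_j)\big].$$
The left sides, summed over the visits to block $r$, total at least $-h_r(u_r^k)$. Finally, $I_k+R_k=-\sum_rh_r(u^k_r)$. ∎

## 4 The Growth Law

Define the asymmetry of the loss by
$$C_\ell=\sup_{x\ne y}\frac{D(x,y)}{D(y,x)}\in[1,\infty].$$
For real $B\ge1$, let $\Lambda_\ell(B)$ be the infimum of those $\Lambda>0$ for which
$$2\Lambda\,D(a+s/\Lambda,\,a)\le D(b-s,\,b)+\frac{D(b,a)}B\qquad\text{for all }a,b,s\in\mathbb R^q. \tag{3}$$
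Here $a$ represents a sample at the checkpoint, and $b$ represents the same sample later on the route. The modulus compares the curvature at the two points, with an allowance for the cost of moving between them.

The left side of (3) is continuous and nonincreasing in $\Lambda$. Also, (3) fails for every $\Lambda<1$. Otherwise the choice $s=b-a$ would give $D(b,a)<D(a,b)$ for all $a\ne b$, which is impossible. Hence $\Lambda_\ell(B)\ge1$, and a finite infimum is attained.

**Theorem 2 (Growth law).** *Every strictly convex differentiable loss satisfies $\operatorname{Amp}_\ell(2)\ge1+C_\ell$. If $C_\ell<\infty$, then for every integer $B\ge1$,*
$$\boxed{c\,B\Lambda_\ell(B)\le\operatorname{Amp}_\ell(B)\le4B\Lambda_\ell(B)\le c'B^{1+C_\ell},}$$
*where $c,c'>0$ depend only on $C_\ell$.*

*Proof of the upper bounds.* Lemma 8(c) gives the last inequality. Put $\Lambda=\Lambda_\ell(B)$ and apply (3) to each sample, with $a=z_i$, $b=z_i+v_i^j$ and $s=s_{j,i}$. This gives $2\Lambda\Phi(s_j/\Lambda)\le\Delta_j+R_j/B$. With $R^*=\max_jR_j$, Lemma 1 yields
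$$\tfrac12I_k+R_k\le B\Lambda\tau+\tfrac12R^*\qquad(k\le B).$$
Choosing $k$ with $R_k=R^*$ shows $R^*\le2B\Lambda\tau$. Substituting back gives $I_k\le4B\Lambda\tau$ for every $k$. ∎

The lower bounds are proved in Appendix B. In particular, any uniform control of two refits by one already forces polynomial control at every budget.

**Corollary 3 (Power losses).** *For $\ell(x)=|x|^p$ on $\mathbb R$, with $1<p<\infty$ and $p'=p/(p-1)$,*
$$\operatorname{Amp}_\ell(B)\asymp_pB^{\max\{2/p',\;p'/2\}}.$$

The modulus is computed in Appendix A. Every exponent in $[1,\infty)$ occurs, and the exponent is $1$ only at $p=2$.

### 4.1 The exact linear rate

For a $C^2$ loss, let $\kappa$ be the least constant with $\nabla^2\ell(a)\preceq\kappa\nabla^2\ell(b)$ for all $a,b$. Set $\kappa=\infty$ if there is none. This ratio does not involve the maps $A_r$.

**Theorem 4 (Convex union bound).** *If $\ell$ is $C^2$, then $\operatorname{Amp}_\ell(B)\le4\kappa B$, and*
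$$\boxed{\lim_{B\to\infty}\frac{\operatorname{Amp}_\ell(B)}B=4\kappa\in[4,\infty].}$$

*Proof of the upper bound.* Let $\kappa<\infty$. Taylor's formula gives $\Phi(s_j/\Lambda)\le\kappa\Delta_j/\Lambda^2$. Taking $\Lambda_j=2\kappa$ in (2) gives $I_k\le2\kappa k\tau+I_k/2$. ∎

Appendix B.4 proves the matching lower bound. At $\kappa=1$, the theorem extends Gao's constant to least squares with arbitrary convex block penalties and constraints.

### 4.2 Consequences for challenge power

Any state $x$ with finite objective can serve as the origin in (1). Suppose block minima are attained and $C_\ell<\infty$. Then $I_x(B)\le\operatorname{Amp}_\ell(B)I_x(1)$ at every such state.

On a fixed region, Yeganegi et al. define $\Psi(B,\varepsilon)$ as the infimum of $I_x(B)$ over states with global gap at least $\varepsilon$. They define $E(B,\tau)$ as the supremum of the gap over states with $I_x(B)\le\tau$. Therefore
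$$\Psi(B,\varepsilon)\le\operatorname{Amp}_\ell(B)\,\Psi(1,\varepsilon),\qquad E(1,\tau)\le E\big(B,\operatorname{Amp}_\ell(B)\,\tau\big).$$
No ordering or lookahead policy can strengthen a weak suite faster than this.

## 5 Why Curvature Is Necessary

By Lemma 8(a), finite asymmetry forces superlinear growth of the loss. Every Lipschitz loss in our class therefore has $\operatorname{Amp}_\ell(2)=\infty$. If the checkpoint's predictions are bounded, a weaker guarantee can survive.

**Theorem 5 (Doubly exponential growth).** *Let $\ell$ be $C^2$ and Lipschitz, with positive definite Hessian and a minimizer. Let $K\subset\mathbb R^q$ be compact and contain a point that does not minimize $\ell$. Let $W(B,\tau)$ be the supremum of $I(B)$ over unregularized problems that pass at tolerance $\tau$ and have every $z_i\in K$. Then*
$$\boxed{c\,\tau^{2^{1-B}}\le W(B,\tau)\le c'\,\tau^{2^{1-B}}\qquad(B\ge2,\ 0<\tau\le\tfrac14),}$$
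*where $c,c'>0$ depend only on $\ell$ and $K$.*

The proof is in Appendix C. The hypotheses hold for the Charbonnier loss $\sqrt{1+|x|^2}$ and for $\log\cosh$. They also hold for label-smoothed softmax cross-entropy, with logits measured relative to the true class.

Each additional refit can thus take a square root of the gain. For a sufficiently small fixed $\varepsilon$, a gain of $\varepsilon$ first becomes possible at budget $\log_2\log(1/\tau)+O(1)$. Squared loss requires at least $\varepsilon/(4\tau)$ refits.

Hard-label cross-entropy has no minimizer, and even this short guarantee fails.

**Proposition 6 (Two refits under hard labels).** *For every $n\ge3$ there is a logistic problem with $n$ samples, two scalar blocks and zero checkpoint logits that passes at tolerance $(\log2)/n$. Two exact refits lower its loss from $\log2$ to less than $2/n$.*

*Proof.* Take $\ell(x)=\log(1+e^{-x})$, $0<\epsilon<1$, and margins
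$$\big(u_1-(n-2)u_2,\ -\epsilon u_1,\ u_2,\dots,u_2\big).$$
The derivative in $u_2$ vanishes at $0$, so that block gains nothing. Changing $u_1$ affects two margins, one of which is nonpositive, so that block gains at most $(\log2)/n$.

The first refit gives $u_1=M>0$, where $(1+e^M)^{-1}=\epsilon(1+e^{-\epsilon M})^{-1}$. The right side lies between $\epsilon/2$ and $\epsilon$. Hence $M\to\infty$ and $\epsilon M\to0$ as $\epsilon\to0$.

The objective is coercive in $u_2$, so the second refit exists. It does at least as well as $u_2=M/(n-2)$, whose loss tends to $(2\log2)/n$. ∎

## 6 A Current-State Certificate for Cross-Entropy

The constructions of Section 5 use a few highly influential samples. Their absence can be checked at the checkpoint.

Let $\ell(x)=\log(1+\sum_ke^{x_k})$, with hard or soft labels absorbed into the $\Omega_r$. Let $p(x)$ be the softmax of $(x,0)$. For $s\in\mathbb R^q$, let $\operatorname{osc}(s)$ be the largest entry of $(s,0)$ minus its smallest. The form $s^\top\nabla^2\ell(x)s$ is the variance of the entries of $(s,0)$ under $p(x)$. For $v,s\in(\mathbb R^q)^n$, set
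$$Q_v(s)=\operatorname{avg}\,s_i^\top\nabla^2\ell(z_i+v_i)s_i .$$
The *leverage* $\nu$ is the least number such that
$$\max_i\operatorname{osc}(s_i)^2\le\nu\,Q_0(s)\qquad\text{for all }s\in\textstyle\bigcup_r\operatorname{range}A_r .$$
It can be computed from one Hessian pseudoinverse per block.

**Theorem 7 (Leverage certificate).** *If the checkpoint passes at tolerance $\tau$ and $64B\tau\nu<1$, then $I(B)\le32B\tau$.*

*Proof.* Suppose $\operatorname{osc}(s_i)\le1$ for every $i$. Then $p(z_i+ts_i)\le e^tp(z_i)$ entrywise for $t\ge0$, so
$$\Phi(s)\le Q_0(s)\int_0^1(1-t)e^t\,dt\le Q_0(s). \tag{4}$$

Next, let $p=p(x)$ and $\tilde p=p(\tilde x)$. Entrywise, $p\le2\tilde p+2(\sqrt p-\sqrt{\tilde p})^2$. Also
$$\sum_k(\sqrt{p_k}-\sqrt{\tilde p_k})^2\le\mathrm{KL}(p\|\tilde p)=D(\tilde x,x).$$
Bound the variance under $p$ by the second moment about the $\tilde p$-mean, and average over samples. For $s\in\operatorname{range}A_r$ this gives
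$$Q_0(s)\le2Q_v(s)+2\nu\,\Phi(v)\,Q_0(s).$$
Thus $Q_0(s)\le4Q_v(s)$ whenever $4\nu\Phi(v)\le1$.

Follow the route along its segments, and truncate it at the first point where $4\nu\Phi=1$, if there is one. The truncated step is still damped. Every remaining step satisfies
$$\Delta_j=\int_0^1t\,Q_{v^{j-1}+ts_j}(s_j)\,dt\ge Q_0(s_j)/8 .$$
Take $\Lambda_j=\max\{1,\sqrt{Q_0(s_j)/\tau}\}$. Then $Q_0(s_j/\Lambda_j)\le\tau$. Since $\nu\tau\le1$, (4) gives $\Phi(s_j/\Lambda_j)\le\tau$. The $j$th term in (2) is therefore at most
$$2\Lambda_j\tau\le\max\{2\tau,\,2\sqrt{8\tau\Delta_j}\}\le16\tau+\Delta_j/2 .$$
Hence $I_k/2+R_k\le16B\tau$. In particular $4\nu R_k<1$, so no truncation occurred. ∎

The problem in Proposition 6 has $\nu\le4n$, and so $B\tau\nu<6$ at $B=2$. The threshold $1/64$ therefore cannot be raised to $6$, whatever constant replaces $32$.

## 7 Discussion and Conclusion

For affine blocks, the loss alone determines the worst-case reach of a passed one-step audit. Under bounded curvature ratio, passage excludes a fixed improvement for order $1/\tau$ refits. Under label smoothing the guarantee falls to order $\log\log(1/\tau)$, and under hard labels it can end at the second refit. A cross-entropy audit should therefore report its leverage together with its tolerance.

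The results have three limits of scope.

1. They do not cover sequences of refits that alter one another's nonlinear features.
2. They exclude overshooting steps, and must do so. For squared loss, $B-1$ loss-preserving reflections followed by one refit can gain about $(2B-1)^2\tau$, by the mechanism of Grover's (1996) algorithm.
3. The lower bounds let the numbers of samples and blocks grow. The growth law for a fixed number of blocks remains open.

## Appendix A. Estimates for the Modulus

**Lemma 8.** *Let $C=C_\ell<\infty$, and let $\lesssim$ hide constants depending only on $C$.*

*(a) For $t\ge1$, $\;t^{1+1/C}D(y+v,y)\le D(y+tv,y)\le t^{1+C}D(y+v,y)$.*

*(b) $D(y-v,y)\lesssim D(y+v,y)$, and $D(x,z)\lesssim D(x,y)+D(y,z)$.*

*(c) $\Lambda_\ell(1)\lesssim1$, and $\Lambda_\ell(\lambda B)\le\lambda^C\Lambda_\ell(B)$ for $\lambda\ge1$.*

*Proof.* (a) Let $\varphi(t)=D(y+tv,y)$. Then $t\varphi'(t)=S(y+tv,y)$ lies between $(1+1/C)\varphi(t)$ and $(1+C)\varphi(t)$. Integrate.

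(b) We have $D(y-v,y+v)=D(y-v,y)+D(y,y+v)+S(y,y+v)$. Together with (a), this gives
$$D(y-v,y)\le D(y-v,y+v)\le2^{1+C}D(y,y+v)\le2^{1+C}C\,D(y+v,y).$$
The second claim follows by putting $v=x-y$ in the identity
$$D(y+v,z)+D(y-v,z)=D(y+v,y)+D(y-v,y)+2D(y,z).$$

(c) By (a), multiplying $\Lambda$ by $\lambda^C$ divides the left side of (3) by at least $\lambda$. This proves the second claim. For the first, $a+s/2$ is the midpoint of $b$ and $a-(b-s-a)$. Convexity and (b) give
$$D(a+s/2,a)\lesssim D(b,a)+D(b-s,a)\lesssim D(b,a)+D(b-s,b).$$
So (3) holds at $B=1$, $\Lambda=2$ up to a constant factor, which the same rescaling removes. ∎

**Proof of Corollary 3.** Constants now depend on $p$. The function $D(x+s,x)/s^2$ extends to a positive continuous function on $|x|+|s|=1$. By homogeneity,
$$D(x+s,x)\asymp s^2(|x|+|s|)^{p-2}.$$
Since $|x|+|s|\asymp|x+s|+|s|$, we have $C_\ell<\infty$. It remains to evaluate (3) for $\Lambda\ge1$ and $s\neq0$.

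*Case $p\ge2$.* The left side of (3) is at most a constant times
$$\Lambda^{-1}\big[D(b-s,b)+s^2|b-a|^{p-2}\big].$$
Young's inequality gives
$$s^2|b-a|^{p-2}\le B^{1-2/p}\big(|s|^p+|b-a|^p/B\big)\lesssim B^{1-2/p}\big[D(b-s,b)+D(b,a)/B\big].$$
Thus $\Lambda_\ell(B)\lesssim B^{1-2/p}$. At $(a,b,s)=(1,0,B^{-1/p})$, the two sides of (3) have orders $\Lambda^{-1}B^{-2/p}$ and $B^{-1}$. This gives the reverse bound.

*Case $p<2$.* Put $M=|b|+|s|$. If $M\le4|a|$, the left side of (3) is $\lesssim\Lambda^{-1}D(b-s,b)$, so a constant $\Lambda$ suffices.

Otherwise either $|s|\ge M/2$, or $|b|>M/2>2|a|$. In both cases $D(b-s,b)+D(b,a)\gtrsim M^p$. The right side of (3) is then at least a constant times
$$s^2M^{p-2}+M^p/B\ \ge\ (s^2M^{p-2})^{p/2}(M^p/B)^{1-p/2}=|s|^pB^{p/2-1}.$$
The left side is $\lesssim\Lambda^{1-p}|s|^p$. Hence $\Lambda_\ell(B)\lesssim B^{(2-p)/(2p-2)}$. At $(a,b,s)=(0,1,B^{-1/2})$, the two sides have orders $\Lambda^{1-p}B^{-p/2}$ and $B^{-1}$, which gives the reverse bound.

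Theorem 2 completes the proof. ∎

## Appendix B. Matching Lower Bounds

### B.1 Turning paths into exact refits

The *sweep* of a function on $\mathbb R^B$ starts at $0$ and minimizes successively over $u_1,\dots,u_B$.

**Lemma 9 (Stability).** *Let finite convex functions $F_N$ converge pointwise to a finite function $F$ on $\mathbb R^B$. Suppose $F$ has a unique minimizer on each coordinate axis and at each step of its sweep. Then the corresponding minimizers of $F_N$ exist for large $N$. The axis improvements and the sweep improvement of $F_N$ converge to those of $F$.*

*Proof.* Pointwise convergence of finite convex functions is locally uniform (Rockafellar, 1970, Theorem 10.8). Suppose $x_N\to x$ and $t^*$ uniquely minimizes $F(x+te_j)$. For any $\delta>0$ and all large $N$, the convex function $F_N(x_N+te_j)$ is larger at $t^*\pm\delta$ than at $t^*$. Its minimizers therefore exist and lie within $\delta$ of $t^*$. Apply this on each axis, and inductively along the sweep. ∎

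A *weighted path* consists of finitely many points with bases $z_i\in\mathbb R^q$ and weights $w_i>0$, together with displacements $v^0=0,v^1,\dots,v^B$. Its steps $s_j=v^j-v^{j-1}$ must be nonzero. Put
$$\Phi(v)=\sum_iw_iD(z_i+v_i,z_i),\qquad\gamma_j=\langle\nabla\Phi(v^j),s_j\rangle .$$
Call step $j$ *admissible* if $t\gamma_j-\Phi(ts_j)$ attains its maximum over $t\in\mathbb R$, and that maximum is at most $1$.

**Lemma 10 (Realization).** *If all $B$ steps of a weighted path are admissible, then $\operatorname{Amp}_\ell(B)\ge\sum_j\gamma_j-\Phi(v^B)$.*

*Proof.* The function $F(u)=\Phi(\sum_ju_js_j)-\sum_j\gamma_ju_j$ is strictly convex in each coordinate. Its axis minima are attained and are at least $-1$. By the definition of $\gamma_j$, its sweep sets each $u_j$ to $1$, and so gains $\sum_j\gamma_j-\Phi(v^B)$.

Choose $d$ with $g=\nabla\ell(d)\ne0$, and positive rationals $w_i^{(N)}\to w_i$. Set $\beta_j=\gamma_j+\sum_iw_i\langle\nabla\ell(z_i),s_{j,i}\rangle$ and
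$$G_N(u)=\sum_iw_i^{(N)}\ell\Big(z_i+\sum_ju_js_{j,i}\Big)+N\,\ell\Big(d-\frac{g}{N|g|^2}\sum_j\beta_ju_j\Big).$$
Then $G_N-G_N(0)\to F$ pointwise. After repeating samples, $G_N$ is a positive multiple of an unregularized objective (1). Amplification is unchanged by this scaling, so Lemma 9 applies. ∎

In the paths below, every point has the same base $a$. The contributions of different points to $\gamma_j$ add, and we use three moves.

- A *swap* exchanges two points of equal weight $w$ located at $x$ and $y$. It contributes $wS(x,y)$.
- A *transport* moves a point of weight $w$ from $a$ to $x$ in $T$ equal increments. By monotonicity of $\nabla\ell$, each increment contributes between $0$ and $wS(x,a)/T$.
- A *return* moves a point to $a$ and contributes $0$. A step consisting only of returns is admissible.

### B.2 Two steps

Move one point of weight $w=1/D(a,b)$ from $a$ to $b$, and then return it. In the first step, $\gamma_1=wS(a,b)$. The maximum defining admissibility occurs at $t=1$ and equals $wD(a,b)=1$. Lemma 10 gives
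$$\operatorname{Amp}_\ell(2)\ge wS(a,b)=1+D(b,a)/D(a,b).$$
This proves the first claim of Theorem 2. The first step alone shows $\operatorname{Amp}_\ell(1)\ge1$.

### B.3 The lower bound of the growth law

A heavy pair of points, swapped repeatedly near a violation of (3), permits a large $\gamma_j$ at every step. The difficulty is to bring that pair into position using admissible steps. We do so with a sequence of pairs of doubling weight, each of which is swapped while the next is transported.

Let $C=C_\ell<\infty$, $\theta=C/(C+1)$ and $\Lambda=\Lambda_\ell(B)/2$. All constants depend only on $C$. Choose $a,b,s$ violating (3). Then $s\ne0$, and we may put $w=1/D(a+s/\Lambda,a)$. The violation gives $wD(b-s,b)<2\Lambda$ and $wD(b,a)<2B\Lambda$. By Lemma 8(b), there is a constant $c_1\geq1$ with
$$wS(b,b-s)\le c_1\Lambda,\qquad w\big[S(b,a)+S(b-s,a)\big]\le c_1B\Lambda . \tag{5}$$

*Pair $k$* consists of two points of weight $2^{-k}w$. It is *deployed* when they lie at $b$ and $b-s$. Put $\Gamma_k=2^{-\theta k}\Lambda$.

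**Claim.** For $k\ge0$, a step that includes a swap of deployed pair $k$ and has $0\le\gamma_j\le\Gamma_k$ is admissible.

The maximum is attained, because $\Phi$ grows superlinearly on lines. The bound is clear when $t\Gamma_k\le1$. If $t\Gamma_k>1$, then $t\Lambda>1$, and Lemma 8(a) gives
$$\Phi(ts_j)\ge2^{-k}wD(a+ts,a)\ge2^{-k}(t\Lambda)^{1/\theta}=(t\Gamma_k)^{1/\theta}\ge t\gamma_j .$$
This proves the claim.

Fix a constant integer $k_0\ge0$ with $c_12^{-(1-\theta)k_0}\le1/2$. By (5), swapping pair $k\ge k_0$ contributes at most $\Gamma_k/2$. Let $k_1\ge k_0$ be the least integer with $c_1B\Lambda2^{-k_1}\le1$. Lemma 8(c) gives $k_1\lesssim\log(2B)$. The path has four phases.

1. Deploy pair $k_1$ in one step. The maximum defining admissibility occurs at $t=1$ and is at most $\gamma_1$. By (5), $\gamma_1\le1$.
2. For $k=k_1,\dots,k_0+1$, swap pair $k$ for $T_k=\lceil4c_1B2^{-(1-\theta)k}\rceil$ steps. During those same steps, transport pair $k-1$ to its deployed position. The transport contributes at most $2c_1B\Lambda2^{-k}/T_k\le\Gamma_k/2$ per step, so the claim applies.
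3. Swap pair $k_0$ for $B$ steps. In each, also move a fresh point from $a$ to $a+s$, with its weight chosen so that $\gamma_j=\Gamma_{k_0}$. The claim applies again.
4. Return all points to $a$ in one step.

The path has at most $2+B+\sum_kT_k\le c_2B$ steps, for an integer constant $c_2$. Every $\gamma_j$ is nonnegative, and the final displacement is zero. Lemma 10 gives
$$\operatorname{Amp}_\ell(c_2B)\ge B\Gamma_{k_0}\gtrsim B\Lambda_\ell(B).$$

For a budget $B'\ge c_2$, take $B=\lfloor B'/c_2\rfloor$ and use $\Lambda_\ell(B')\le(2c_2)^C\Lambda_\ell(B)$. For $B'<c_2$, use $\operatorname{Amp}_\ell(B')\ge1$ and $B'\Lambda_\ell(B')\lesssim1$. This completes Theorem 2. ∎

### B.4 The constant $4\kappa$

Choose $a,b,e$ with $\alpha=e^\top\nabla^2\ell(a)e>0$ and $\beta=e^\top\nabla^2\ell(b)e>0$. For each $e\neq0$, strict convexity makes the points of positive curvature in direction $e$ dense. By continuity, the supremum of $\alpha/\beta$ over such choices is $\kappa$.

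Fix $\rho\in(0,1)$. Consider two points of weight $4\rho\alpha/(\beta\sigma)^2$, based at $a$ and located at $b\pm\sigma e/2$. As $\sigma\to0$, their swap satisfies
$$\gamma\to\frac{4\rho\alpha}\beta,\qquad\Phi(ts_j)\to\frac{4\rho\alpha^2}{\beta^2}t^2 .$$
The limit of $t\gamma-\Phi(ts_j)$ has a unique maximizer and maximum value $\rho<1$. By Lemma 9, the swap is admissible for small $\sigma$. Fix such a $\sigma$.

To bring the pair into position, let a third point of weight $w_0=1/D(a,a+e)$ shuttle between $a$ and $a+e$. Its outward steps are admissible by Section B.2. With $2\eta=\min\{1,w_0D(a-e,a)\}$, convexity gives
$$2\eta t\le1+w_0D(a-te,a)\qquad(t\ge0).$$
Transport the pair during $T$ of the shuttle's returns, with $T$ so large that $0\le\gamma_j\le\eta$ in each. In these steps, $t\gamma_j-\Phi(ts_j)$ is at most $1-\eta t$ for $t\ge0$. For $t\le0$ it is nonpositive and tends to $-\infty$ as $t\to-\infty$. These steps are therefore admissible.

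Use the remaining $B-2T$ steps for swaps. Lemma 10 gives $\operatorname{Amp}_\ell(B)\ge(B-2T)\gamma-\Phi(v^B)$, where $T$ and $\Phi(v^B)$ do not depend on $B$. Hence $\liminf_B\operatorname{Amp}_\ell(B)/B\ge\gamma$. Let $\sigma\to0$, then $\rho\to1$, and take the supremum over $a,b,e$. This completes Theorem 4. ∎

## Appendix C. Proof of the Doubly Exponential Law

Constants in this appendix depend only on $\ell$ and $K$.

### C.1 Upper bound

For $z\in K$ and all $s\in\mathbb R^q$,
$$\min\{|s|^2,1\}\lesssim\ell(z+s)+\ell(z)-2\ell(z+s/2), \tag{6}$$
$$|s|\le c_1\big[\ell(z+s)-\ell(z)\big]+c_2\min\{|s|,1\}. \tag{7}$$
For $|s|\le1$, (6) follows from a uniform lower bound on the Hessian within distance $1$ of $K$. It extends to all $s$ because its right side is nondecreasing along rays. A strictly convex function with a minimizer grows at least linearly, which gives (7) for $|s|\ge1$. Lipschitz continuity gives (7) for $|s|\le1$, after increasing $c_2$.

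Let $G$ be the Lipschitz constant of $\ell$. Put
$$L(v)=\operatorname{avg}[\ell(z_i+v_i)-\ell(z_i)],\qquad\eta_j=\operatorname{avg}|v^j_i| .$$
Along a route, $L(v^j)\le0$, so (7) gives $\eta_j\le c_2$. Since $s_j$ lies in the range of one block, passage gives $L(ts_j)\ge-\tau$ for all $t$. Also $|L(s_j)-L(v^j)|\le G\eta_{j-1}$. By (6),
$$\operatorname{avg}\min\{|s_{j,i}|^2,1\}\lesssim L(s_j)-2L(s_j/2)\le G\eta_{j-1}+2\tau .$$
Then (7) and Cauchy–Schwarz give $\operatorname{avg}|s_{j,i}|\lesssim\eta_{j-1}+\sqrt{\eta_{j-1}+\tau}$.

The sequence $x_j=\eta_j+\tau$ is bounded by a constant, so $x_j\le M\sqrt{x_{j-1}}$ for a constant $M\ge1$. Since $x_0=\tau$, induction gives $x_j\le M^2\tau^{2^{-j}}$. For $1\le k\le B$,
$$I_k=-L(v^k)\le\tau+G\eta_{k-1}\lesssim\tau^{2^{1-B}}.$$

### C.2 Lower bound

Choose a nonminimizer $a\in K$ and a vector $e$ with $\langle\nabla\ell(a),e\rangle=-2$. Put
$$f(x)=\ell(a+xe)-\ell(a),\qquad H=\max_{[0,1]}f''.$$
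Fix $\lambda\in(0,1]$ with $2H\lambda\le1$. Then $f'\le-1$ on $[0,\lambda]$.

First assume $\tau^{2^{1-B}}\le1/2$. For $1\le j<B$, set
$$\delta_j=\lambda\tau^{2^{-j}},\qquad X_j=\delta_1+\dots+\delta_j,\qquad\mu_j=-f'(X_j)\,\delta_j ,$$
and let $X_0=\mu_0=0$. Each $\delta_j$ is at least twice its predecessor. Hence $X_j\le2\delta_j\le\lambda$ and $\mu_j\ge\delta_j$. Define on $\mathbb R^B$
$$F(u)=f\Big(\sum_{j<B}\delta_ju_j\Big)+\sum_{j<B}\mu_j\,|u_j-u_{j+1}| .$$

*The sweep.* Suppose the first $j-1$ coordinates have been set to $1$. For $j<B$, the next step minimizes
$$f(X_{j-1}+t\delta_j)+\mu_j|t|+\mu_{j-1}|1-t| .$$
The point $t=1$ uniquely minimizes the sum of the first two terms, and it also minimizes the third. Step $B$ minimizes $\mu_{B-1}|1-t|$. So the sweep ends at $(1,\dots,1)$ and gains
$$-f(X_{B-1})\ge\delta_{B-1}=\lambda\tau^{2^{1-B}}.$$

*The axes.* The first axis gains $-f(\delta_1)+\delta_1f'(\delta_1)\le H\delta_1^2/2\le\tau/4$. For $1<j<B$, the identity $\delta_j^2=\lambda\delta_{j-1}$ gives
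$$\mu_j\ge(2-HX_j)\delta_j\ge2\delta_j-2H\lambda\delta_{j-1}\ge2\delta_j-\mu_{j-1}.$$
On axis $j$, the function $F$ equals $f(t\delta_j)+(\mu_{j-1}+\mu_j)|t|$. Since $f(x)>-2x$ for $x\ne0$, its unique minimizer is $0$. On axis $B$ it equals $\mu_{B-1}|t|$, with the same conclusion.

*Realization.* Let $\omega=\lim_{x\to\infty}[f(x)+f(-x)]/x$. It is positive by strict convexity and finite by Lipschitz continuity. Take $n$ samples, all with $z_i=a$. For each $j<B$, displace two samples by
$$\pm\,\frac{n\mu_j}{\omega}\,(u_j-u_{j+1})\,e ,$$
and displace all the others by $(\sum_{j<B}\delta_ju_j)e$. Then $J(u)-J(0)\to F(u)$ as $n\to\infty$. By Lemma 9, for large $n$ the checkpoint passes at tolerance $\tau$, and $B$ exact refits gain at least $\frac\lambda2\tau^{2^{1-B}}$.

Finally, suppose $\tau^{2^{1-B}}>1/2$. Take the largest $B'<B$ with $\tau^{2^{1-B'}}\le1/2$. Since $\tau\le1/4$, we have $B'\ge2$, and maximality gives $\tau^{2^{1-B'}}>1/4$. The construction for $B'$ gains at least $\lambda/8$, which suffices. ∎
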